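\documentclass{article}

\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathds 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Limited Advice against Committees of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who consults only $M$ of $N$ experts per round can compete with the best expert at the price of a factor $\sqrt{N/M}$ in the regret. We determine how far this guarantee extends to the best committee of $k\le M$ experts whose advice is combined by a fixed rule, such as a majority vote. The answer depends on the degree $d$ of the rule. In sign-symmetric games, which include binary prediction and portfolio choice with linear loss, for every rule with $d\ge2$, all large $N$, and all horizons $T$ above an explicit polynomial threshold, the minimax regret is
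\[
\Theta\lr{\sqrt{\lr{\frac NM}^{d}\,T\,\ln\lr{e+\frac{M^{d-1}}{\ln N}}}}.
\]
Thus the price $\sqrt{N/M}$ is unattainable beyond degree one. Moreover, the logarithmic factor can be removed exactly when $M^{d-1}=O(\ln N)$.
\end{abstract}

\section{Motivation}

\citet{SBC13} considered a player who can afford the advice of only $M$ out of $N$ experts on each round. They gave an algorithm whose regret against the best expert is at most $2\sqrt{(N/M)T\ln N}$, and the factor $\sqrt{N/M}$ is known to be necessary \citep{SBCA14}. However, a player who hears several advisers before acting does not have to follow one of them. It can take a vote, or let one adviser arbitrate between two others. A fixed committee of $k\le M$ experts is within the budget, and it can be much better than every single expert. We ask whether the guarantee can be strengthened to this benchmark.

With full advice the strengthening is almost free, since there are at most $N^k$ committees and exponential weights has regret $O(\sqrt{kT\ln N})$. We show that with limited advice it costs a power of $N/M$. We identify both this power and the logarithmic factor that accompanies it.

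\section{Setting and Notations}

A game consists of actions ${\cal X}$, outcomes ${\cal Y}$, and a loss $\ell:{\cal X}\times{\cal Y}\to[0,1]$. The environment fixes in advance the advice $\psi_i^h\in{\cal X}$ of each expert $h\in[N]=\{1,\dots,N\}$ and the outcome $y_i$ for each round $i\in[T]$. On round $i$ the player selects a set $Q_i$ of at most $M$ experts, reads their advice, plays an arbitrary $X_i\in{\cal X}$, and observes $y_i$. The player may randomize.

Fix a \emph{rule} $f:{\cal X}^k\to{\cal X}$, known to the player, with $k\le M\le N$. A \emph{committee} is a tuple $S=(h_1,\dots,h_k)$ of distinct experts, and its advice is $\psi_i^S=f(\psi_i^{h_1},\dots,\psi_i^{h_k})$. The minimax regret is
\[
R_T=\inf_{\text{player}}\ \sup_{\psi,y}\ \lr{\E\sum_{i=1}^T\ell(X_i,y_i)-\min_S\sum_{i=1}^T\ell(\psi_i^S,y_i)}.
\]
The problem of \citet{SBC13} is the case $k=1$, $f(x)=x$.

\paragraph{Degree.}
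Let $F_y(x)=\ell(f(x),y)$. The \emph{degree} of the rule is the smallest $d$ such that every $F_y$ is a sum of functions that each depend on at most $d$ of the $k$ arguments. Fix an action $x_0$. For $x\in{\cal X}^k$ and $I\subseteq[k]$, let $x^I$ be $x$ with all coordinates outside $I$ replaced by $x_0$, and define
\begin{equation}
\label{eq:mobius}
F_{y,J}(x)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}F_y(x^I),\qquad J\subseteq[k].
\end{equation}
This function depends only on the coordinates in $J$, and $F_y=\sum_JF_{y,J}$ by M\"obius inversion. The alternating sum in \eqref{eq:mobius} annihilates any function that ignores a coordinate in $J$. Hence $d$ is the largest $|J|$ such that $F_{y,J}\not\equiv0$ for some $y$.

\paragraph{Symmetric games.}
A game is \emph{sign-symmetric} if for every outcome $y$ there is an outcome $\bar y$ with $\ell(\cdot,\bar y)=1-\ell(\cdot,y)$. One example is portfolio choice with linear loss, where $x$ is a distribution over assets, $y$ is a vector of losses in $[0,1]$, and $\ell(x,y)=\ip xy$. Another is binary prediction, where ${\cal X}={\cal Y}=\{\pm1\}$ and $\ell(x,y)=(1-xy)/2$. In binary prediction $d$ is the degree of $f$ as a real multilinear polynomial. The majority of an odd number $k$ of votes has degree $k$. The rule in which $r$ members select which of $2^r$ other members to follow has $k=r+2^r$, but its degree is only $r+1$.

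\paragraph{Subcommittees.}
Let ${\cal D}$ be the set of $d$-tuples of distinct experts. We write $a\subseteq Q$ if all entries of the tuple $a$ belong to $Q$. A \emph{subcommittee} is a pair $(J,a)$ with $J\subseteq[k]$, $|J|=d$, and $a\in{\cal D}$. A committee $S$ has $m=\binom kd$ subcommittees, obtained by restricting $S$ to each $J$. Let $v_S$ be their indicator vector and let ${\cal P}$ be the convex hull of all $v_S$. For $q\in{\cal P}$ each $q(J,\cdot)$ is a probability distribution on ${\cal D}$.

Assign each $I\subseteq[k]$ with $|I|\le d$ to one $d$-set $J\supseteq I$, and let $G_{y,J}$ be the sum of the $F_{y,I}$ assigned to $J$. It is a function of the coordinates in $J$, and $|G_{y,J}|\le\sum_{I\subseteq J}2^{|I|}=3^d$. Therefore
\begin{equation}
\label{eq:linear}
g_i(J,a)=\frac12+\frac{G_{y_i,J}(\psi_i^{a_1},\dots,\psi_i^{a_d})}{2\cdot3^d}\in[0,1]
\qquad\text{and}\qquad
\ell(\psi_i^S,y_i)=2\cdot3^d\ip{v_S}{g_i}-3^dm.
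\end{equation}
Let $\II_i^a=\II\{a\subseteq Q_i\}$. When $\II_i^a=1$ the player can compute $g_i(J,a)$ at the end of the round.

Throughout the paper,
\[
K=\lr{\frac NM}^d,\qquad
\Gamma=e+\frac{M^{d-1}}{\ln N},\qquad
\Gamma_T=e+\min\left\{\frac{M^{d-1}}{\ln N},\ \frac{T}{K\ln^2N}\right\},\qquad
\alpha=\frac1{8\ln\Gamma}.
\]
The positive constants $c$ and $C$ may change from line to line. They never depend on $N$, $M$, or $T$.

\section{Main Results}

Our main result is a lower bound. It applies to every player, including players whose actions are not the advice of any committee.

\begin{theorem}
\label{thm:lower}
For every sign-symmetric game and every rule of degree $d\ge2$ there are $c>0$ and $N_0$ such that for all $N\ge N_0$, $k\le M\le N$, and $T\ge1$,
\[
R_T\ge c\min\left\{T,\ \sqrt{KT\ln\Gamma_T}\right\}.
\]
\end{theorem}

The corresponding upper bound is attained by Algorithm~\ref{algo} and does not require symmetry.

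\begin{algorithm}[t]
Let $\eta=N^{d\alpha}/\sqrt{\alpha KT}$ and $\hat L_0=0$.\\
\For{$i=1,\dots,T$}{
Compute
\[
q_i=\arg\min_{q\in{\cal P}}\ \eta\ip{q}{\hat L_{i-1}}-\frac1{\alpha(1-\alpha)}\sum_{J,a}q(J,a)^{1-\alpha}.
\]
Draw a committee $S_i$ from a distribution under which $v_{S_i}$ has mean $q_i$.\\
If $M<2k$, let $U_i=\emptyset$. Otherwise draw a $d$-set $J\subseteq[k]$ uniformly, and draw $U_i$ as in Lemma~\ref{lem:cover} for the distribution $q_i(J,\cdot)$.\\
Query the set $Q_i$ consisting of $U_i$ and the members of $S_i$. Play $X_i=\psi_i^{S_i}$ and observe $y_i$.\\
With $o_i(a)$ the probability that $a\subseteq Q_i$ given the previous rounds, set
\[
L_i(J,a)=\frac{g_i(J,a)\,\II_i^a}{o_i(a)},\qquad \hat L_i=\hat L_{i-1}+L_i.
\]
}
\caption{Competing with committees under limited advice.}
\label{algo}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
For every game, every rule of degree $d\ge2$, and all $k\le M\le N$ and $T\ge1$, the expected regret of Algorithm~\ref{algo} is at most $C\sqrt{KT\ln\Gamma}$, where $C$ depends only on $k$.
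\end{theorem}

\begin{corollary}
\label{cor}
Fix a sign-symmetric game, a rule of degree $d\ge2$, and $\gamma\in(0,1]$. Uniformly over $N\ge N_0$, $k\le M\le N$, and $T\ge KM^\gamma\ln^2N$,
\[
R_T=\Theta\lr{\sqrt{\lr{\frac NM}^d\,T\,\ln\lr{e+\frac{M^{d-1}}{\ln N}}}}.
\]
\end{corollary}

Thus the price of limited advice is $(N/M)^{d/2}$, and the regret stays linear for the first $(N/M)^d$ rounds. For a majority of three the price is already $(N/M)^{3/2}$. Treating each committee as a separate expert would give $(N/M)^{k/2}$, and $k$ can be exponentially larger than $d$.

The factor $\ln\Gamma$ is bounded when $M^{d-1}=O(\ln N)$, and is of order $\ln N$ when $M\ge N^\beta$ for a fixed $\beta>0$. In the latter range the method of \citet{SBC13}, exponential weights with uniformly drawn extra experts, is optimal for committees including its logarithm (Section~\ref{sec:ext}). We leave one gap. For $K<T<KM^\gamma\ln^2N$ our bounds may differ by a factor of order up to $\sqrt{\ln\Gamma}$. We also make no claim of computational efficiency.

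The closest lower bound that we know is that of \citet{SJR16} for Best-of-$K$ bandits. They hide a $k$-set behind a high-order correlation, so that a learner who queries $k$ arms at a time must consider all $\binom Nk$ subsets. This corresponds to one particular rule and $M=k$. Learning Boolean functions from a few chosen coordinates per example was studied by \citet{BD98} and \citet{BDJKS98}, and \citet{Sha14} proved lower bounds for finding a correlated pair under information constraints. Our instance uses the same familiar device of a planted parity. \citet{CHZ23} showed that a logarithmic factor is necessary when arms are observed in fixed groups. Here the player can regroup the experts on every round, and the main step of our proof (Lemma~\ref{lem:mass}) limits what regrouping can achieve.

On the algorithmic side, \citet{FKK16} compete with $k$-sparse linear predictors under the square loss by estimating quadratic monomials from uniformly drawn features. \citet{CLLXZ26} give a lower bound and further upper bounds for that problem. The square loss is not sign-symmetric, and these works do not treat general rules. Our update is the polynomial potential of \citet{AB10}, in the combinatorial form of \citet{ABL14}. Tuning its exponent to reduce a logarithm is an idea used by \citet{Kal14} and \citet{EECC23}. What we add is the choice of the extra experts (Lemma~\ref{lem:cover}), which rests on a theorem of \citet{Erd64}.

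\section{Analysis}

We rely on two known facts. The first is the Bonami inequality \citep[Theorem~9.21]{OD14}.

\begin{lemma}
\label{lem:bonami}
If $Y$ is a polynomial of degree at most $d$ in independent uniform signs, then $\|Y\|_p\le(p-1)^{d/2}\|Y\|_2$ for all $p\ge2$.
\end{lemma}

The second is the standard bound for following the regularized leader with a polynomial potential. Its short proof is recalled in Appendix~\ref{app:ftrl}.

\begin{lemma}
\label{lem:ftrl}
Let ${\cal P}$ be a polytope of nonnegative vectors that contains a strictly positive vector. Let $\alpha\in(0,1)$, $\eta>0$, and $\Phi(q)=-\sum_uq(u)^{1-\alpha}/(\alpha(1-\alpha))$. For nonnegative vectors $L_1,\dots,L_T$, let $q_i$ minimize $\eta\sum_{j<i}\ip q{L_j}+\Phi(q)$ over ${\cal P}$. Then for all $v\in{\cal P}$,
\[
\sum_{i=1}^T\ip{q_i-v}{L_i}\le\frac{\Phi(v)-\Phi(q_1)}\eta+\frac\eta2\sum_{i=1}^T\sum_uq_i(u)^{1+\alpha}L_i(u)^2.
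\]
\end{lemma}

\subsection{The lower bound}

\paragraph{The environment.}
Choose $y$, $x\in{\cal X}^k$, and $J$ with $|J|=d$ and $F_{y,J}(x)\ne0$. Relabel the arguments so that $J=[d]$. Since $F_{\bar y,J}=-F_{y,J}$, we may assume that $F_{y,J}(x)=-2^d\Delta$ with $0<\Delta\le1/2$.

Take disjoint groups of experts $V_1,\dots,V_d$, each of size $\lfloor N/k\rfloor$. At least $k-d$ experts are left over. The tuples in ${\cal A}=V_1\times\dots\times V_d$ are called \emph{candidates}. Their number is $n\ge(N/(2k))^d$.

Round $i$ is described by signs $\sigma_i$ and $\xi_i=(\xi_i^h)_{h\in[N]}$. An expert $h\in V_r$ advises $x_r$ if $\xi_i^h=1$ and $x_0$ otherwise. The leftover experts always advise $x_0$. The outcome is $y$ if $\sigma_i=1$ and $\bar y$ otherwise.

Write $\xi_i^a=\prod_{r=1}^d\xi_i^{a_r}$ and let $0<\eps\le1/2$. Under $\PP_0$ all signs are independent and uniform. Under $\PP_a$, for $a\in{\cal A}$, the rounds are independent, and $(\sigma_i,\xi_i)$ has density $1+\eps\sigma_i\xi_i^a$ with respect to the uniform distribution. The environment draws $a$ uniformly and generates the whole sequence from $\PP_a$.

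It suffices to bound the average regret of a deterministic player, and we may show it $\sigma_i$ and the signs of the queried experts. A product $\xi_j^a$ containing an unqueried sign averages to zero. The likelihood ratio of $\PP_a$ to $\PP_0$ on the observations of the first $i$ rounds is therefore
\[
\Lambda_i(a)=\prod_{j\le i}\lr{1+\eps\,\II_j^a\sigma_j\xi_j^a}.
\]

\paragraph{Stopping the likelihood ratios.}
Let $\lambda\ge e$ and $\nu=\lfloor\ln\lambda/(2\eps^2)\rfloor$, so that $\nu\ge\ln\lambda/(4\eps^2)\ge1$. Let $\tau_a$ be the first round $i$ on which $\Lambda_i(a)\ge\lambda$ or $\sum_{j\le i}\II_j^a=\nu$, with $\tau_a=\infty$ if there is none. Define
\[
W_i(a)=\Lambda_{\min\{i,\tau_a\}}(a),\qquad w_i(a)=\II_i^a\,\II\{i\le\tau_a\}\,\Lambda_{i-1}(a).
\]
The weight $w_i(a)$ is determined by the first $i-1$ rounds, lies in $[0,\lambda]$, and is nonzero on at most $\nu$ rounds. Moreover,
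\begin{equation}
\label{eq:increment}
W_i(a)-W_{i-1}(a)=\eps\sigma_iw_i(a)\xi_i^a.
\end{equation}

A query set contains at most $M^d$ candidates, so $\sum_aw_i(a)\le\lambda M^d$. To learn faster than uniform sampling does, the player needs query sets in which many candidates have large likelihood ratios. The next lemma rules out such sets, even though individual candidates with large ratios may be plentiful.

\begin{lemma}
\label{lem:mass}
If $\lambda^3\ln N\le M^{d-1}$ and $\eps\lambda\ln N\le1/(4e)$, then $\E_0\sum_aw_i(a)\le(2+3^d)M^d$ for every $i$.
\end{lemma}

\begin{proof}
For a set $Q$ of $M$ experts let $Z_i(Q)=\sum_{a\subseteq Q}W_i(a)$, where $a$ ranges over candidates. Since $\sum_aw_i(a)\le\max_QZ_{i-1}(Q)$, it is enough to bound the expectation of this maximum.

Fix $Q$. By \eqref{eq:increment}, $Z_j(Q)-Z_{j-1}(Q)=\eps\sigma_jY_j$, where $Y_j=\sum_{a\subseteq Q}w_j(a)\xi_j^a$. Work under $\PP_0$ and condition on the first $j-1$ rounds. Distinct candidates give orthonormal monomials, so
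\[
s_j^2:=\|Y_j\|_2^2=\sum_{a\subseteq Q}w_j(a)^2\le\lambda^2M^d.
\]
We claim that $\|Y_j\|_p\le p\lambda M^{d-1}$ for all $p\ge2$. For $p\ge M$ this follows from $|Y_j|\le\lambda M^d$. For $p\le M$, Lemma~\ref{lem:bonami} and $d\ge2$ give $\|Y_j\|_p\le p^{d/2}\lambda M^{d/2}\le p\lambda M^{d-1}$.

Put $\theta=M^{1-d}\ln N$ and $b=\theta\eps$, so that $2eb\lambda M^{d-1}\le1/2$. Expanding the hyperbolic cosine and using $p^p\le e^pp!$ gives
\[
\E\cosh(2bY_j)\le\sum_{r\ge0}\lr{2eb\lambda M^{d-1}}^{2r}\le\frac43.
\]
For real $t$ we have $\cosh t\le1+\frac{t^2}2\cosh t$ and $\cosh^2t\le\cosh2t$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:bonami},
\[
\E e^{b\sigma_jY_j}=\E\cosh(bY_j)\le1+\frac{b^2}2\|Y_j\|_4^2\sqrt{\frac43}\le\exp\lr{3^db^2s_j^2}.
\]

We now drop the conditioning. The last display says that $\exp\big(\theta Z_i(Q)-3^db^2\sum_{j\le i}s_j^2\big)$ is a $\PP_0$-supermartingale. Each candidate has nonzero weight on at most $\nu$ rounds, so $\sum_js_j^2\le\nu\lambda^2M^d$ always. Also $\eps^2\nu\le\lambda$ and $Z_0(Q)\le M^d$. Hence
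\[
\E_0e^{\theta Z_i(Q)}\le\exp\lr{\theta M^d+3^d\theta^2\lambda^3M^d}.
\]
There are at most $N^M$ sets $Q$. Summing over them and applying Jensen's inequality,
\[
\E_0\max_QZ_i(Q)\le M^d+\frac{M\ln N}\theta+3^d\theta\lambda^3M^d\le(2+3^d)M^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Assume $N\ge3$ and set
\[
\lambda_0=\frac{16}{\Delta^2},\qquad
\lambda=\max\left\{\lambda_0,(\Gamma_T-e)^{1/4}\right\},\qquad
B=\max\{\lambda_0,2+3^d\},
\]
\[
c_1=\sqrt{\frac{\Delta}{8B(2k)^d}},\qquad
\eps=c_1\sqrt{\frac{K\ln\lambda}{\max\{T,K\}}}.
\]
We check that $\eps\le1/2$ and that
\begin{equation}
\label{eq:mass}
\E_0\sum_aw_i(a)\le BM^d\quad\text{for all }i.
\end{equation}
If $\lambda=\lambda_0$, then $\eps^2\le c_1^2\ln\lambda_0\le1/4$, and \eqref{eq:mass} follows from $\sum_aw_i(a)\le\lambda M^d$. Otherwise the definition of $\Gamma_T$ gives $\lambda^4\ln N\le M^{d-1}$ and $T\ge\lambda^4K\ln^2N$. Then $\eps\lambda\ln N\le c_1\sqrt{\ln\lambda}/\lambda\le c_1\le1/(4e)$, and Lemma~\ref{lem:mass} applies.

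Finally, $\lambda\le\max\{\lambda_0,N^{d/4}\}$ and $n\ge(N/(2k))^d$. We can therefore choose $N_0\ge3$, depending only on $k$ and $\Delta$, so that $\lambda/\sqrt n\le\Delta/4$ for all $N\ge N_0$.

\emph{The planted candidate is rarely stopped.} Let $\kappa_i(a)=\sum_{j\le\min\{i,\tau_a\}}\II_j^a\le\nu$. The process $W_i(a)^2(1+\eps^2)^{-\kappa_i(a)}$ is a $\PP_0$-martingale of mean one. By a change of measure and optional stopping,
\[
\E_aW_T(a)=\E_0\big[\Lambda_T(a)W_T(a)\big]=\E_0W_T(a)^2\le(1+\eps^2)^\nu\le\sqrt\lambda.
\]
Another change of measure gives $\E_a\kappa_T(a)=\sum_{i=1}^T\E_0w_i(a)$. If $\tau_a\le T$, then $W_T(a)\ge\lambda$ or $\kappa_T(a)=\nu$. Apply Markov's inequality to both events and use \eqref{eq:mass} and $\nu\ge T/(4c_1^2K)$:
\begin{equation}
\label{eq:stop}
\frac1n\sum_a\PP_a(\tau_a\le T)\le\frac1{\sqrt\lambda}+\frac{TBM^d}{n\nu}\le\frac\Delta4+4c_1^2B(2k)^d=\frac{3\Delta}4.
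\end{equation}

\emph{Loss of the planted committee.} For any action $X$ we have $\ell(X,y_i)=\frac12+\sigma_i(\ell(X,y)-\frac12)$. Under $\PP_a$ the vector $\xi_i$ is uniform and independent of the past, and the conditional mean of $\sigma_i$ given both is $\eps\xi_i^a$. So if $X$ is determined by the past and $\xi_i$, then
\begin{equation}
\label{eq:loss}
\E_a\ell(X,y_i)=\frac12+\eps\,\E_a\left[\xi_i^a\lr{\ell(X,y)-\frac12}\right].
\end{equation}
Let $S_a$ consist of $a$ followed by $k-d$ leftover experts. The set $I=\{r:\xi_i^{a_r}=1\}$ is a uniform subset of $[d]$, and we have $\ell(\psi_i^{S_a},y)=F_y(x^I)$ and $\xi_i^a=(-1)^{d-|I|}$. By \eqref{eq:mobius} and \eqref{eq:loss},
\begin{equation}
\label{eq:committee}
\E_a\ell(\psi_i^{S_a},y_i)=\frac12+\eps2^{-d}F_{y,J}(x)=\frac12-\eps\Delta.
\end{equation}

\emph{Loss of the player.} The action $X_i$ is a function of $\xi_i$ and the observations of the first $i-1$ rounds. Changing measure in \eqref{eq:loss} and using $|\ell-\frac12|\le\frac12$,
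\[
\frac1n\sum_a\E_a\ell(X_i,y_i)\ge\frac12-\frac\eps2\,\E_0\left|\frac1n\sum_a\Lambda_{i-1}(a)\xi_i^a\right|.
\]
We split the sum inside the expectation in two. Candidates with $\tau_a\ge i$ have $\Lambda_{i-1}(a)<\lambda$. Conditionally on the past their monomials are orthonormal, so they contribute at most $\lambda/\sqrt n\le\Delta/4$. By \eqref{eq:stop}, the other candidates contribute at most
\[
\frac1n\sum_a\E_0\big[\Lambda_{i-1}(a)\II\{\tau_a<i\}\big]=\frac1n\sum_a\PP_a(\tau_a<i)\le\frac{3\Delta}4.
\]
The player's average loss on each round is thus at least $\frac12-\frac{\eps\Delta}2$. Comparing with \eqref{eq:committee},
\[
R_T\ge\frac{\eps\Delta T}2=\frac{c_1\Delta}2\sqrt{\ln\lambda}\,\min\left\{T,\sqrt{KT}\right\}.
\]
The theorem follows because $\ln\lambda\ge1$ and $\Gamma_T\le e+\lambda^4\le\lambda^5$.
\end{proof}

\subsection{The upper bound}

Lemma~\ref{lem:mass} needs $M^{d-1}$ to be large compared with $\ln N$. When it is not, the promising tuples can be packed into small sets of experts, however they are arranged. The next lemma makes this precise. It is proved in Appendix~\ref{app:cover}.

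\begin{lemma}
\label{lem:cover}
Let $d\ge2$ and $2d\le M\le N$. For every distribution $q$ on ${\cal D}$ there is a random set $U$ of at most $M/2$ experts such that
\[
\PP(a\subseteq U)\ge\frac cK\lr{N^dq(a)}^\alpha\quad\text{for all }a\in{\cal D},
\]
where $c>0$ depends only on $d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The average of all $v_S$ is strictly positive, and therefore so is $q_i$ (see Appendix~\ref{app:ftrl}). Since $S_i$ is queried, $o_i(a)\ge q_i(J,a)>0$. Given the previous rounds, $L_i$ has mean $g_i$, and $L_i(J,a)^2$ has mean at most $1/o_i(a)$. We claim that
\begin{equation}
\label{eq:variance}
\sum_{J,a}\frac{q_i(J,a)^{1+\alpha}}{o_i(a)}\le CKN^{-d\alpha}.
\end{equation}
If $M\ge2k$, then $|Q_i|\le k+M/2\le M$, and Lemma~\ref{lem:cover} gives $o_i(a)\ge\frac c{mK}(N^dq_i(J,a))^\alpha$ for every $J$. This proves \eqref{eq:variance}, because $\sum_{J,a}q_i(J,a)=m$. If $M<2k$, the left side of \eqref{eq:variance} is at most
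\[
\sum_{J,a}q_i(J,a)^\alpha\le mN^{d(1-\alpha)}\le m(2k)^dKN^{-d\alpha},
\]
where the first inequality is by concavity.

Concavity and $\alpha\le1/8$ also give $\Phi(v_S)-\Phi(q_1)\le-\Phi(q_1)\le2mN^{d\alpha}/\alpha$. Take expectations in Lemma~\ref{lem:ftrl} and use \eqref{eq:linear} and \eqref{eq:variance}. For every committee $S$,
\[
\E\sum_{i=1}^T\lr{\ell(X_i,y_i)-\ell(\psi_i^S,y_i)}
=2\cdot3^d\,\E\sum_{i=1}^T\ip{q_i-v_S}{L_i}
\le C\lr{\frac{N^{d\alpha}}{\alpha\eta}+\eta TKN^{-d\alpha}}.
\]
For our choice of $\eta$ the right side equals $2C\sqrt{KT/\alpha}=2C\sqrt{8KT\ln\Gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\Gamma\le e+M^{d-1}\le(e+M^\gamma)^{d/\gamma}$ and $\Gamma_T\ge\min\{\Gamma,e+M^\gamma\}$. Hence $\ln\Gamma_T\ge(\gamma/d)\ln\Gamma$. Also $T/K\ge M^\gamma\ge\frac12\ln(e+M^\gamma)\ge\frac\gamma{2d}\ln\Gamma$. So both terms of the minimum in Theorem~\ref{thm:lower} are at least $\sqrt{\frac{\gamma}{2d}KT\ln\Gamma}$, which matches Theorem~\ref{thm:upper}.
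\end{proof}

\section{Easy Extensions}
\label{sec:ext}

\begin{enumerate}
\item \emph{Uniform sampling.} Let $d\ge1$ and $M\ge2k$. Draw $U_i$ uniformly among the sets of size $\lfloor M/2\rfloor$, and draw $S_i$ by exponential weights with rate $\eta$ on the estimates $\ip{v_S}{L_i}$. Then $o_i(a)\ge c/K$, so these nonnegative estimates have second moments at most $CK$. As in \citet{SBC13}, the regret is $O(\ln(N^k)/\eta+\eta KT)$, which is $O(\sqrt{KT\ln N})$ for the best $\eta$. In particular, rules of degree one keep the price $\sqrt{N/M}$. Under the assumptions of Corollary~\ref{cor}, this simple algorithm is optimal up to a constant whenever $M\ge N^\beta$ for a fixed $\beta>0$.

\item \emph{Sequential queries.} Suppose the player consults the experts one at a time within a round, choosing each in the light of the earlier answers. The bound $R_T\ge c\min\{T,\sqrt{KT}\}$ still holds. To see this, repeat the proof of Theorem~\ref{thm:lower} with $\lambda=\lambda_0$. The indicator $\II_i^a$ now depends on $\xi_i$, but not on $\sigma_i$, and $\xi_i$ is uniform under every $\PP_a$. So the formula for $\Lambda_i(a)$, the martingale property, and the changes of measure remain valid. Only Lemma~\ref{lem:mass} needs $Q_i$ to be chosen in advance, and it is not used when $\lambda=\lambda_0$.

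\item \emph{Free evaluation.} The proof of Theorem~\ref{thm:lower} allows $X_i$ to depend on all of $\xi_i$. The theorem therefore holds even if all $N$ pieces of current advice can be used to compute the action, as long as only the outcome and the advice from $Q_i$ are carried over to later rounds.
\end{enumerate}

\appendix

\section{Lemma \ref{lem:cover}}
\label{app:cover}

A \emph{box of side $s$} is a product of $s$-element subsets of $[N]$. We need the following quantitative form of the theorem of \citet{Erd64}, and we include its classical proof.

\begin{lemma}
\label{lem:box}
Let $r,s\ge1$ be integers and $0<\rho\le1/2$, with $\rho^{(2s)^{r-1}}N\ge2s$. Then every $H\subseteq[N]^r$ with $|H|\ge\rho N^r$ contains a box of side $s$.
\end{lemma}

\begin{proof}
The assumption implies $\rho N\ge2s$, which settles $r=1$. For $r\ge2$ let $B$ be a uniformly random $s$-element subset of $[N]$. If $b\in[N]^{r-1}$ has $n_b$ extensions in $H$, then $\{b\}\times B\subseteq H$ with probability $\binom{n_b}s/\binom Ns\ge(\max\{n_b-s,0\}/N)^s$. By convexity, the expected fraction of such $b$ is at least $(\rho-s/N)^s\ge(\rho/2)^s\ge\rho^{2s}$. Fix a set $B$ that attains this fraction, and apply the induction hypothesis to these $b$, with $r-1$ and $\rho^{2s}$ in place of $r$ and $\rho$.
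\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We first show that for every integer $j\ge0$ and every nonempty $H\subseteq{\cal D}$ with $|H|\le2^{-j}N^d$ there is a family ${\cal C}$ of sets of at most $M/2$ experts, such that each tuple of $H$ lies in one of the sets and
\begin{equation}
\label{eq:cover}
|{\cal C}|\le C2^{-j/4}K\Gamma.
\end{equation}
We remove boxes greedily, as in the decomposition of graphs into complete bipartite graphs \citep{CES83}. For integers $t\ge0$ let
\[
s_t=\max\left\{1,\ \left\lfloor\min\left\{\frac M{2d},\ \frac12\lr{\frac{\log_2N}{2t+2}}^{1/(d-1)}\right\}\right\rfloor\right\}.
\]
Any set of more than $2^{-t-1}N^d$ tuples contains a box of side $s_t$. This is trivial if $s_t=1$. Otherwise $(2s_t)^{d-1}\le(\log_2N)/(2t+2)$, so for $\rho=2^{-t-1}$ we have $\rho^{(2s_t)^{d-1}}N\ge\sqrt N\ge\frac12\log_2N\ge2s_t$, and Lemma~\ref{lem:box} applies. Such a box involves at most $ds_t\le M/2$ experts. Since $\max\{1,\lfloor z\rfloor\}\ge z/2$,
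\[
s_t^{1-d}\le C\lr{M^{1-d}+\frac{t+1}{\ln N}}\le C(t+1)\Gamma M^{1-d}.
\]

Start from $H$. Whenever the number of remaining tuples lies in $(2^{-t-1}N^d,2^{-t}N^d]$, remove a box of side $s_t$, and continue until nothing remains. Only values $t\ge j$ occur, and at most $2^{-t}N^d/s_t^d$ boxes are removed for each $t$. The sets of experts involved in the boxes therefore have total size at most
\[
\sum_{t\ge j}d\,2^{-t}N^ds_t^{1-d}\le C(j+1)2^{-j}K\Gamma M.
\]
As long as two of these sets have size at most $M/4$, replace them by their union. This leaves at most $1+C(j+1)2^{-j}K\Gamma$ sets, each of size at most $M/2$. Since $H$ is nonempty, $2^j\le N^d$. Using $\ln N\le\sqrt N$ and $d\ge2$ we get $2^{j/4}\le N^{d/4}\le N^{d-1}/\ln N\le K\Gamma$. So the additive $1$ can be absorbed, and \eqref{eq:cover} follows.

We now construct $U$. The set $H_j=\{a:q(a)\ge2^jN^{-d}\}$ has at most $2^{-j}N^d$ elements. Let ${\cal C}_j$ be its cover from \eqref{eq:cover}, or $\{\emptyset\}$ if $H_j$ is empty. With probability $1/2$, let $U$ be a uniformly random set of size $M'=\lfloor M/2\rfloor\ge d$. Otherwise draw $j\ge0$ with probability $(1-2^{-1/8})2^{-j/8}$ and let $U$ be a uniformly random member of ${\cal C}_j$.

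Fix $a$ and put $z=N^dq(a)$. The uniform draw gives
\begin{equation}
\label{eq:first}
\PP(a\subseteq U)\ge\frac12\lr{\frac{M'-d+1}N}^d\ge\frac12\lr{\frac{M'}{dN}}^d\ge\frac cK.
\end{equation}
If $z\ge1$, then $a\in H_j$ for $j=\lfloor\log_2z\rfloor$, and the draw from ${\cal C}_j$ gives
\begin{equation}
\label{eq:second}
\PP(a\subseteq U)\ge\frac{c\,z^{1/8}}{K\Gamma}.
\end{equation}
If $z<1$, then \eqref{eq:second} follows from \eqref{eq:first}. Take the geometric mean of \eqref{eq:first} and \eqref{eq:second} with weights $1-8\alpha$ and $8\alpha=1/\ln\Gamma\le1$. This gives
\[
\PP(a\subseteq U)\ge\frac cK\,z^\alpha\,\Gamma^{-1/\ln\Gamma}=\frac c{eK}\,z^\alpha.\qedhere
\]
\end{proof}

\section{Lemma \ref{lem:ftrl}}
\label{app:ftrl}

\begin{proof}
Write $\Phi(q)=\sum_u\phi(q(u))$, so that $\phi''(z)=z^{-1-\alpha}$. Since $\phi'(0+)=-\infty$ and ${\cal P}$ contains a strictly positive vector, every $q_i$ is strictly positive. Let $\Psi_i$ be the objective minimized by $q_i$, and let $D$ be the Bregman divergence of $\Phi$. First-order optimality gives $\Psi_i(q_{i+1})-\Psi_i(q_i)\ge D(q_{i+1},q_i)$, and hence
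\[
\eta\ip{q_i}{L_i}\le\Psi_{i+1}(q_{i+1})-\Psi_i(q_i)+\Big(\eta\ip{q_i-q_{i+1}}{L_i}-D(q_{i+1},q_i)\Big).
\]
We bound the bracket coordinate by coordinate. Let $\delta=q_i(u)-q_{i+1}(u)$. If $\delta\le0$, coordinate $u$ contributes at most zero. If $\delta>0$, then, since $\phi''$ is decreasing, it contributes at most
\[
\eta\delta L_i(u)-\frac{\delta^2}{2q_i(u)^{1+\alpha}}\le\frac{\eta^2}2q_i(u)^{1+\alpha}L_i(u)^2.
\]
Sum over $i$, use $\Psi_{T+1}(q_{T+1})\le\Psi_{T+1}(v)$ and $\Psi_1=\Phi$, and divide by $\eta$.
\end{proof}

\end{document}
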